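# Latent Gaussian Representations and Marginalised Effect Selection in Distributional Regression with Analytic Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers for spike and slab selection of large coefficient blocks work best when the coefficients can be integrated out. This has so far required Gaussian responses or a family-specific data augmentation. We show that every likelihood satisfying a uniform analyticity condition has an explicit latent Gaussian representation, with relative error $\varepsilon$ for the whole sample. For a fixed radius of analyticity the latent variance is of order $1/\log(n/\varepsilon)$, which cannot be improved in general. If the condition holds globally, as it does for standard families with saturating response functions, this gives an exact Gibbs sampler whose regression step is a Gaussian linear model. Its relaxation time is bounded in terms of the latent variance and the posterior Poincaré constant of the predictor. Now suppose that the prior is Gaussian and that the posterior keeps the predictors in a fixed range on which the log-likelihood is uniformly analytic and strongly concave. Then $O(\log^2(n/\varepsilon))$ sweeps from any starting value give an approximate posterior draw, for every design and block dimension. In particular, non-Gaussian spatial posteriors on arbitrary graphs can be sampled in nearly linear time. Under truncated spike and slab priors, the only further factor in the relaxation time is a Poincaré constant of the marginal posterior of the importance parameters. In contrast, the standard sampler can slow down linearly or exponentially with the block dimension.

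## 1 Introduction

Structured additive distributional regression lets covariates act on every parameter of a response distribution through linear, non-linear and spatial effects. Deciding which effects are needed is largely a computational problem, because each decision concerns a whole block of coefficients in a non-Gaussian model. Klein et al. (2019) address it with the normal beta prime spike and slab (NBPSS) prior, which attaches one scalar importance parameter to each block.

As an example, consider counts observed in $D$ regions, with a spatial effect under selection. The sampler of Klein et al. (2019) proposes all $D$ coefficients from an iteratively weighted least squares (IWLS) approximation (Gamerman, 1997). It then draws the importance parameter given the coefficients. The first step requires a Gaussian approximation to be accurate in $D$ dimensions. The second can only move as far as $D$ coefficients allow their own variance to move. With Gaussian responses neither difficulty arises, since the coefficients can be drawn exactly or integrated out. Klein et al. (2019) point out that such marginalised updates are confined to Gaussian models and those with a latent Gaussian representation. We show that, up to a negligible error, analyticity is enough to produce such a representation.

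Classical representations are tied to particular families. Examples are the probit model (Albert and Chib, 1993), logistic and negative binomial models (Polson et al., 2013), and the auxiliary mixtures of Frühwirth-Schnatter and Wagner (2006) for counts. Mixing bounds for the probit case are given by Ascolani and Zanella (2025). Three generic schemes are close to ours in form:

- Split Gibbs sampling (Vono et al., 2022) smooths the likelihood with a Gaussian kernel. Its error bounds require a variance that is polynomially small in the dimension.
- Titsias and Papaspiliopoulos (2018) use a first-order expansion of the log-likelihood, followed by a Metropolis–Hastings step.
- Murray and Adams (2010) introduce Gaussian surrogate data but keep the non-Gaussian likelihood in the conditional posterior.

For general log-concave targets, bounds such as those of Altschuler and Chewi (2024) grow with a power of the dimension. The bounds of Ascolani et al. (2024) for coordinatewise Gibbs sampling depend on a condition number, which is typically large for smoothing priors. For effect selection, the role of the block dimension is discussed by Scheipl et al. (2012) and Bach and Klein (2024).

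This paper makes the following contributions.

- We construct a latent Gaussian representation for uniformly analytic likelihoods with any fixed number of distributional parameters. The order of its variance is optimal (Theorem 1).
- Under global analyticity we obtain an exact sampler for any proper prior. Its relaxation time is controlled by the posterior law of the predictor, without reference to the number of coefficients (Theorem 2).
- For Gaussian priors, bounded predictors and locally strongly concave log-likelihoods, we prove polylogarithmic mixing from any starting value (Theorem 3). For a spatial effect on any connected graph, the total cost is nearly linear (Corollary 4).
- Under the same conditions, we reduce mixing for truncated NBPSS priors to a property of the marginal posterior of the importance parameters (Theorem 5).
- We prove lower bounds for the standard sampler and give two models in which the samplers separate (Proposition 6 and Theorem 7).

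Section 2 introduces the model and our conditions. Section 3 presents the representation and the sampler, and Section 4 their mixing properties. Section 5 contains the comparison with the standard sampler, and Section 6 concludes. All proofs are in the Appendix.

## 2 Effect Selection in Distributional Regression

### 2.1 Observation Model and Prior

Let $y_1,\dots,y_n$ be conditionally independent responses with predictors $\eta_i\in\mathbb R^K$. Response functions and offsets are absorbed into the likelihood contributions
$$L_i(\eta_i)=p(y_i\mid\eta_i)>0,\qquad \ell_i=\log L_i. \tag{M1}$$
The data are fixed throughout. The stacked predictor $\eta\in\mathbb R^{nK}$ is
$$\eta=B\beta=B_0\beta_0+\sum_{j=1}^JB_j\beta_j. \tag{M2}$$
Here $\beta_0$ has a fixed centred Gaussian prior, and the effects under selection have priors
$$\beta_j\mid v_j\sim \mathrm N(0,v_j\mathbf K_j^-),\qquad v_j=\tau_j^2. \tag{M3}$$
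The Moore–Penrose inverse $\mathbf K_j^-$ encodes the constraint that removes the null space of the precision matrix $\mathbf K_j$. The NBPSS prior for the squared importance parameters is
$$v_j\mid\delta_j,\psi_j^2\sim\mathrm{Ga}\Big(\frac12,\frac1{2r(\delta_j)\psi_j^2}\Big),\qquad \psi_j^2\sim\mathrm{IG}(a,b), \tag{M4}$$
with Bernoulli inclusion indicators $\delta_j$ and $0<r(0)<r(1)=1$. The marginal density of $v_j$ is $v_j^{-1/2}$ times a positive continuous function on $[0,\infty)$.

Given $v=(v_1,\dots,v_J)$, the predictor has prior covariance
$$G(v)=G_0+\sum_{j=1}^Jv_jG_j,\qquad G_0=\operatorname{Cov}(B_0\beta_0),\quad G_j=B_j\mathbf K_j^-B_j'.$$

We write $\theta$ for all unknowns, $\Pi$ for the prior and $\pi$ for the posterior. The density of $\mathrm N(0,hI)$ is $\varphi_h$, and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line.

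### 2.2 Conditions

Let $\mathcal D$ be either $\mathbb R^K$ or the box $[-R-2,R+2]^K$. Each result below uses some of the following conditions.

**(a.1)** There is $\rho\in(0,1]$ such that, for all $i$ and all $x\in\mathcal D$, the function $\ell_i$ extends holomorphically to $\{\zeta\in\mathbb C^K:|\zeta-x|_\infty\le\rho\}$ and satisfies $|\ell_i(\zeta)-\ell_i(x)|\le1$ there.

**(a.2)** $\mathcal D$ is the box, and $-\nabla^2\ell_i\succeq mI$ on $\mathcal D$ for all $i$ and some $m\in(0,1]$.

**(a.3)** The posterior probability of $\max_i|\eta_i|_\infty>R$ is at most $\varepsilon$.

Only (a.1) is needed for the representation. Condition (a.2) imposes nothing outside the box. Condition (a.3) is the posterior counterpart of the supremum norm statements by which Klein et al. (2019) elicit their hyperparameters. If the data are generated from the prior, the probability in (a.3) has expectation equal to its prior value. None of the conditions restricts the number of coefficients or the conditioning of the design and precision matrices.

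### 2.3 Special Cases

- Binary and multinomial logit models satisfy (a.1) on $\mathbb R^K$ with constant $\rho$, because $\nabla\ell_i$ is bounded on a complex strip. They satisfy (a.2) with $m$ depending only on $R$ and $K$.
- The log-linear Poisson model satisfies (a.1) on the box with $\rho=c_R/(1+\max_iy_i)$, and (a.2) with $m=e^{-R-2}$.
- For zero-inflated Poisson, Gaussian location-scale and bivariate normal responses, $\ell_i$ is holomorphic and bounded by $C_R(1+|y_i|^2)$ on a fixed complex neighbourhood of the box. Hence (a.1) holds on the box with $\rho=c_R/(1+\max_i|y_i|^2)$. Condition (a.2) generally fails for these families.

A condition on the box becomes global if the response functions *saturate*. Let $s$ be the convolution of $\varphi_{\sigma^2}$ with the projection of $\mathbb R$ onto $[-R-1,R+1]$. Then $s$ is entire, and $|s'|\le2$ on the strip $|\operatorname{Im}\zeta|\le\sigma$. Applying $s$ coordinatewise, $\ell_i\circ s$ satisfies (a.1) on $\mathbb R^K$ with radius $\min(\sigma,\rho/2)$.

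Moreover, $|s(x)-x|\le \sigma e^{-1/(2\sigma^2)}$ on $[-R,R]$. With $\sigma^{-2}=2\log\{n/(\rho\varepsilon)\}$ and $\varepsilon<1/2$, saturation therefore changes the log-likelihood by at most $\varepsilon$ whenever all predictors lie in $[-R,R]^K$.

## 3 The Latent Gaussian Representation

### 3.1 Construction

We seek non-negative functions $\nu_i$ with $L_i\approx\nu_i*\varphi_h$. Gaussian smoothing can formally be undone by adding imaginary Gaussian noise, a device known from measurement error models (Stefanski, 1989). We use bounded imaginary noise instead, which preserves positivity. Related higher-order corrections appear in the approximation theory of normal mixtures (Kruijer et al., 2010).

Let $X\in\mathbb R^K$ have independent coordinates, each distributed according to the $N$-point Gauss–Hermite rule. Each coordinate is symmetric, is bounded by $2\sqrt N$, and has the standard normal moments up to order $2N-1$. Define
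$$\nu_i(z)=\mathbb 1[z\in\mathcal D]\;\mathbb E\,L_i(z+\mathrm i\sqrt h\,X),\qquad \tilde L_i=\nu_i*\varphi_h,\qquad w(\eta)=\prod_{i=1}^n\frac{L_i(\eta_i)}{\tilde L_i(\eta_i)}. \tag{1}$$
Thus $\nu_i(z)$ is a weighted sum of $N^K$ likelihood evaluations. We call $\tilde L_i$ the *working likelihood* and the resulting posterior $\tilde\pi$ the *working posterior*.

**Theorem 1.**

1. *Assume (a.1). Let $\varepsilon\in(0,1/2)$, $N=\lceil\log(Cn/\varepsilon)\rceil$ and $0<h\le\rho^2/(64K^2N)$. Then $\nu_i$ is real and $L_i/2\le\nu_i\le3L_i/2$ on $\mathcal D$. Furthermore,*
$$|w(\eta)-1|\le\varepsilon$$
*whenever $\eta_i+[-\rho,\rho]^K\subset\mathcal D$ for all $i$. If $\mathcal D=\mathbb R^K$, this holds for every $\eta$.*

2. *Let $L(x)=1/(1+e^{-x})$. If a non-negative measure $\nu$ satisfies $|(\nu*\varphi_h)/L-1|\le\varepsilon'<1/3$ on $\mathbb R$, then $h\le2\pi^2/\log\{1/(3\varepsilon')\}$.*

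The proof of Theorem 1 is given in Appendix A.1.

**Remark 1.** Accuracy $\varepsilon$ for a product of $n$ equal factors requires $\varepsilon'=O(\varepsilon/n)$. The order $1/\log(n/\varepsilon)$ is therefore optimal already for logistic regression. The choice $N=1$ gives $\nu_i=L_i$ on $\mathcal D$, as in split Gibbs sampling, and leaves an error of order $h$ per observation.

### 3.2 Posterior Estimation

The working posterior is the $\theta$-marginal of
$$\Pi(\mathrm d\theta)\prod_{i=1}^n\nu_i(z_i)\,\varphi_h(z_i-\eta_i)\,\mathrm dz_i. \tag{2}$$
One sweep of our sampler consists of the following steps.

**Update of the latent variables.** Draw the $z_i$ independently from
$$q_i(z\mid\eta_i)=\nu_i(z)\varphi_h(z-\eta_i)/\tilde L_i(\eta_i).$$
Rejection sampling needs at most $C$ trials per observation on average (Appendix A.1).

**Update of the parameters.** Draw $\theta$ from its posterior in the Gaussian model $z\sim\mathrm N(B\beta,hI)$. Under (M3) and (M4), first draw $v$ from the $J$-dimensional density
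$$p(v\mid z)\propto p(v)\,\mathrm N\big(z;0,G(v)+hI\big), \tag{3}$$
in which all coefficients have been integrated out. Then draw the indicators and remaining hyperparameters given $v$, and draw $\beta$ from its Gaussian full conditional.

**Correction.** If $\mathcal D=\mathbb R^K$, accept the new $\theta$ with probability $w(\eta)/(1+\varepsilon)$. Otherwise repeat the parameter update with the same $z$.

With the correction, this is the exact two-block Gibbs sampler for $\pi(\mathrm d\theta)\prod_iq_i(z_i\mid\eta_i)\,\mathrm dz_i$. Since $w\ge1-\varepsilon$, a draw can be accepted without evaluating $w$ with probability at least $1-2\varepsilon$. Without the correction, it is the two-block Gibbs sampler for (2). We speak of the *corrected* and *uncorrected* samplers.

Our bounds count sweeps in which the Gaussian model is sampled exactly. For small $J$, drawing from (3) is a low-dimensional problem. For large $J$, it is the selection problem of Gaussian regression with known variance.

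## 4 Mixing Properties

The relaxation time $t_{\mathrm{rel}}$ of either sampler is the inverse spectral gap of its $\theta$-chain.

### 4.1 General Priors and Response Distributions

For a set $\mathcal A$ with $\pi(\mathcal A)>0$, let $C_P(\mathcal A)$ be the smallest constant such that
$$\operatorname{Var}F(\eta)\le C_P(\mathcal A)\,\mathbb E|\nabla F(\eta)|^2$$
under $\pi(\cdot\mid\mathcal A)$, for all bounded smooth $F$ on $\mathbb R^{nK}$. We write $C_P$ when $\mathcal A$ is the whole space.

**Theorem 2.** *Assume (a.1) with $\mathcal D=\mathbb R^K$, and choose $N$ and $h$ as in Theorem 1. For every proper prior with a well-defined posterior, the corrected sampler leaves $\pi$ invariant and satisfies*
$$t_{\mathrm{rel}}\le1+C\,C_P/h.$$
*More generally, put $t_{\mathcal A}=1+C\,C_P(\mathcal A)/h$. If the initial law has density at most $\Lambda$ with respect to $\pi$, then after $t$ sweeps the total variation distance to $\pi$ is at most*
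$$\tfrac12\big\{\Lambda e^{-t/t_{\mathcal A}}+\Lambda^2\pi(\mathcal A^c)\big\}^{1/2}.$$

The proof of Theorem 2 is given in Appendix A.2.

**Remark 2.** Theorem 2 does not require the individual $\ell_i$ to be concave. Suppose that the prior is Gaussian, and that the Hessian of the negative log-posterior in $\beta$ is positive definite and at least $mB'B$ on a convex set $\mathcal A$. The Brascamp–Lieb inequality then gives $C_P(\mathcal A)\le1/m$.

### 4.2 Fixed Importance Parameters

Under (a.1) and (a.2) we use the uncorrected sampler with
$$N=\lceil\log(Cn/\varepsilon)\rceil,\qquad h=c\min\{\rho^2/N,\;m\rho^4\}. \tag{4}$$
No saturation is needed in this case.

**Theorem 3.** *Let $\beta$ have a prior density proportional to $\exp(-\beta'Q\beta/2)$, where $Q\succeq0$ and $Q+B'B\succ0$, and let the posterior be proper. Assume (a.1)–(a.3) with $\varepsilon\le c\sqrt m$. Then, from every starting value, the law of $\beta$ after*
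$$t\ge\frac{C}{mh}\log\frac{n(R+2)}{h\varepsilon}$$
*sweeps is within total variation distance $C\varepsilon/\sqrt m$ of the posterior. For fixed $R$, $m$ and $\rho$, this is $O(\log^2(n/\varepsilon))$ sweeps.*

The proof of Theorem 3 is given in Appendix A.3. Linear constraints are covered by choosing coordinates on the constraint space. Every sweep uses the same precision matrix $Q+B'B/h$, so sparse matrix methods remain available.

**Corollary 4.** *In Theorem 3, let $K=1$. Let the predictor consist of a flat intercept and an intrinsic Gaussian Markov random field with fixed variance, on a connected graph with $D$ regions and $E$ edges. Suppose that $R$, $1/m$ and $1/\rho$ are at most polylogarithmic in $n$. Then in expected time*
$$(n+E)\,\operatorname{polylog}(nD/\varepsilon)$$
*one can generate a predictor vector that, with probability at least $1-C\varepsilon/\sqrt m$, lies within distance $\varepsilon$ of an exact posterior draw. Arithmetic operations, likelihood evaluations and univariate truncated normal draws are counted at unit cost.*

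The proof is given in Appendix A.4. The corollary covers, for example, logistic regression and Poisson regression with counts of order at most $\log n$, whenever (a.3) holds with fixed $R$.

### 4.3 Effects under Selection

Now let $v$ be unknown, with its prior restricted to a compact box $T\subset[0,\infty)^J$. Assume that $G_1,\dots,G_J$ are linearly independent. Put $M=(I+G(v))^{-1}$, and let $\bar u=\bar u(v)$ be the mean of the score vector $(\nabla\log\tilde L_i(\eta_i))_{i\le n}$ under $\tilde\pi(\cdot\mid v)$. Define
$$\mathcal I_{jl}(v)=\operatorname{tr}(MG_jMG_l)+\bar u'G_jMG_l\bar u.$$
Up to a factor of two, these terms are the expected and the average information (Gilmour et al., 1995) of a Gaussian variance component model with unit error variance and residual vector $\bar u$.

Let $C_T$ be the smallest constant such that
$$\operatorname{Var}F(v)\le C_T\,\mathbb E\big[\nabla F(v)'\mathcal I(v)^{-1}\nabla F(v)\big] \tag{5}$$
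under the marginal posterior of $v$, for all $F\in C^1(T)$. This is the relaxation time of an ideal marginalised Langevin diffusion for $v$, run in the metric $\mathcal I$.

**Theorem 5.** *Consider (M1)–(M3) with any prior for $v$ on $T$, for example (M4) restricted to $T$. Assume (a.1) and (a.2). Assume also that (a.3) holds conditionally on each $v\in T$, with $\varepsilon\le c\sqrt m$. Then the uncorrected sampler with tuning (4) has an invariant law within total variation distance $C\varepsilon/\sqrt m$ of the posterior, and*
$$t_{\mathrm{rel}}\le\Big(1+\frac3{mh}\Big)\Big(1+\frac{4C_T}{h^2}\Big).$$

The proof of Theorem 5 is given in Appendix A.5. For fixed $m$ and $\rho$, the bound is $O\{(1+C_T)\log^3(n/\varepsilon)\}$. The sampler achieves this without evaluating the non-Gaussian marginal likelihood.

## 5 Comparison with the Standard Sampler

Klein et al. (2019) report no strong dependence of mixing on the block dimension in their experiments. For sufficiently large blocks, both steps of their sampler can nevertheless become slow. The first result holds for every likelihood. A related slowdown for Gaussian inverse problems was established by Agapiou et al. (2014).

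**Proposition 6.** *Consider (M1)–(M4), with $v_j$ possibly truncated from above, and let $\kappa=\operatorname{rk}(\mathbf K_j)>3$. Suppose that each sweep draws $v_j$ once from its full conditional, and otherwise consists of arbitrary $\pi$-invariant steps that leave $v_j$ unchanged. If $\log v_j$ has finite posterior variance $\sigma_j^2$, then its stationary autocorrelation at lag $t$ is at least*
$$1-\Big\{\frac{2t}{(\kappa-3)\sigma_j^2}\Big\}^{1/2}.$$

We now consider two models with a single regional effect, $\eta_i=\beta_{d(i)}$, on $D\ge2$ regions. The NBPSS prior is restricted to $T$, and $\varepsilon=1/n$. Constants may depend on $T$ and the hyperparameters, and in part 1 also on $R$ and a bound for $\|\mathbf K_1\|$.

**Theorem 7.** *The following statements hold for all sufficiently large $n$.*

1. *Let each region have $k=n/D$ log-linear Poisson responses, with sample mean in $[1/2,2]$. Let $T=[v_-,v_+]$ with $v_->0$, and let $\mathbf K_1$ have bounded norm and rank at least $D-1$.*

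   *(i) If $k\ge C$ and (a.3) holds with fixed $R$ for each $v\in T$, then the sampler of Theorem 5 can be run with $t_{\mathrm{rel}}\le C\log^3n$.*

   *(ii) If $\mathbf K_1=I$ and $k\ge C\log n$, the assumptions of (i) hold with $R=1$. The stationary acceptance probability of the IWLS block update is then at most $2\exp(-cD^2/n)$.*

2. *Let each region have one binomial response with two trials and logit link. Let $\mathbf K_1=I$ and $T=[0,v_+]$.*

   *(i) For every data set, the sampler of Theorem 5 can be run with $t_{\mathrm{rel}}\le\exp(C\sqrt{\log D})$ and an invariant law within $D^{-1+o(1)}$ of the posterior.*

   *(ii) Suppose that the number of responses equal to one is within $\sqrt D$ of $D/2$, as is typical when the effect is absent. Then, for every sampler in Proposition 6, the autocorrelation of $\log v$ is at least $1/2$ up to lag $cD$.*

The proofs are given in Appendices A.6 and A.7. Part 1(i) includes spatial effects on every connected graph of bounded degree. The lower bounds of Theorem 7 concern exchangeable effects, which show that the difficulty arises even without spatial dependence.

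## 6 Summary and Discussion

A latent Gaussian representation does not require a special identity for the response family. Uniform analyticity suffices, at the price of a latent variance that decreases logarithmically with the sample size. This makes marginalised updates available in distributional regression. For Gaussian priors, bounded predictors and locally strongly concave log-likelihoods, a polylogarithmic number of Gaussian draws produces an approximate posterior draw in any dimension.

Several limitations remain. The constants $C_P$ and $C_T$ can be large when the posterior is multimodal, and we have bounded $C_T$ only in the models of Theorem 7. For families that violate (a.2), such as location-scale and zero-inflated models, we have Theorems 1 and 2 but no guarantee from an arbitrary starting value. We have not addressed the cost of sampling (3) for large $J$. Finally, our choice of $h$ is conservative, and we have not studied the sampler numerically.

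## Appendix: Proofs

A density $e^{-U}$ on a convex subset of an affine space is *$\alpha$-strongly log-concave* if $U-\alpha|\cdot|^2/2$ is convex. We use the following standard facts about such a law $\mu$ (Brascamp and Lieb, 1976; Bakry et al., 2014).

- **(F1)** $\operatorname{Var}f\le\mathbb E[\nabla f'(\nabla^2U)^{-1}\nabla f]\le\alpha^{-1}\mathbb E|\nabla f|^2$. The first inequality needs only $\nabla^2U\succ0$.
- **(F2)** $W_2^2(\mu',\mu)\le2\alpha^{-1}\mathrm{KL}(\mu'\|\mu)$ for every law $\mu'$.
- **(F3)** $\Phi^{-1}\{\mu(A_1)\}\ge\Phi^{-1}\{\mu(A)\}+\sqrt\alpha$. Here $A_1$ is the closed unit neighbourhood of $A$, and $\Phi$ is the standard normal distribution function.
- **(F4)** $\mu*\varphi_h$ is $\alpha/(1+h\alpha)$-strongly log-concave. Marginals of log-concave functions are log-concave.

We also use that multiplying a density by a factor with values in $[a,b]$ changes a Poincaré constant by a factor of at most $b/a$.

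### A.1 Proof of Theorem 1

*Part 1.* We drop the index $i$. By (a.1) and the Schwarz lemma on complex lines,
$$|\ell(x+\zeta)-\ell(x)|\le|\zeta|_\infty/\rho\qquad\text{for }x\in\mathcal D,\ |\zeta|_\infty\le\rho.$$
In particular, $\ell$ is $1/\rho$-Lipschitz on $\mathcal D$ in the maximum norm.

The symmetry of $X$ makes $\nu$ real. Since $\sqrt h|X|_\infty\le\rho/4$, we have $|\nu/L-1|\le e^{1/4}-1<1/2$ on $\mathcal D$. Hence
$$\tfrac12e^{-|z-x|_\infty/\rho}\le\nu(z)/L(x)\le\tfrac32e^{|z-x|_\infty/\rho},\qquad x,z\in\mathcal D. \tag{6}$$

Fix $x$ with $x+[-\rho,\rho]^K\subset\mathcal D$. Expand $L(x+\zeta)/L(x)=\sum_{l\ge0}P_l(\zeta)$ into homogeneous polynomials. Cauchy's estimate gives $|P_l(\zeta)|\le e(|\zeta|_\infty/\rho)^l$ for all $\zeta\in\mathbb C^K$.

Let $\xi\sim\mathrm N(0,I_K)$ be independent of $X$, and put
$$W=\sqrt h(\xi+\mathrm iX),\qquad Y=|W|_\infty/\rho,\qquad S=\sum_{l<2N}P_l(W).$$
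Up to order $2N-1$, each $\xi_k+\mathrm iX_k$ has the moments of a rotation-invariant complex normal variable. Its powers of orders $1,\dots,2N-1$ therefore have mean zero, and $\mathbb ES=1$.

Let $\mathcal E=\{|\xi|_\infty\le2\sqrt N\}$, so that $\mathbb P(\mathcal E^c)\le2Ke^{-2N}$. On $\mathcal E$ we have $Y\le1/2$ and $x+\sqrt h\xi\in\mathcal D$. The holomorphic extensions around $x$ and $x+\sqrt h\xi$ agree where both are defined. Thus, on $\mathcal E$,
$$\nu(x+\sqrt h\xi)=\mathbb E[L(x+W)\mid\xi],\qquad |L(x+W)/L(x)-S|\le2e\,4^{-N}.$$

To treat $\mathcal E^c$, note that $\|\xi_k\|_p\le\sqrt p$ for $p\ge2$, which gives $\|Y\|_{4N}\le(2K+2)/(8K)\le1/2$. By the Cauchy–Schwarz inequality and (6),
$$\mathbb E|S|\mathbb 1_{\mathcal E^c}\le e\sum_{l<2N}2^{-l}\,\mathbb P(\mathcal E^c)^{1/2}\le Ce^{-N},$$
$$\mathbb E\,\frac{\nu(x+\sqrt h\xi)}{L(x)}\mathbb 1_{\mathcal E^c}\le\tfrac32\,\mathbb E\,e^{|\xi|_\infty}\mathbb 1_{\mathcal E^c}\le Ce^{-N}.$$
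Together these bounds give $|\tilde L(x)/L(x)-1|\le Ce^{-N}$. Multiplying over the $n$ observations proves part 1.

*Part 2.* The function $F=\nu*\varphi_h$ is entire, and $|F(x+\mathrm iy)|\le e^{y^2/(2h)}F(x)$. Put $H(\zeta)=(1+e^{-\zeta})F(\zeta)-1$. Then $|H|\le\varepsilon'$ on $\mathbb R$, $|H(x+\mathrm iy)|\le3e^{y^2/(2h)}$, and $H(\mathrm i\pi)=-1$. The three lines theorem on $0\le y\le2\pi$ gives $1\le3\varepsilon'e^{2\pi^2/h}$. ∎

*Sampling from $q_i$.* Let $x$ be the point of $\mathcal D$ nearest to $\eta_i$. Propose from the density proportional to
$$\mathbb 1[z\in\mathcal D]\,\varphi_h(z-\eta_i)\,e^{|z-x|_1/\rho},$$
which is a product of piecewise normal densities. Under $\mathrm N(\eta_i,hI)$ truncated to $\mathcal D$, each $|z_k-x_k|$ is stochastically smaller than $\sqrt h|\xi_1|$. By (6), the acceptance probability is therefore at least $c$.

### A.2 Proof of Theorem 2

The transition operator of a two-block Gibbs sampler is $Pf=\mathbb E[\mathbb E(f\mid z)\mid\theta]$, and $0\preceq P\preceq I$. The two conditional expectations are adjoint operators, so
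$$t_{\mathrm{rel}}=\sup_f\frac{\operatorname{Var}f(\theta)}{\mathbb E\operatorname{Var}(f\mid z)}=\sup_g\frac{\operatorname{Var}g(z)}{\mathbb E\operatorname{Var}(g\mid\theta)}. \tag{7}$$
It suffices to consider bounded $g$. The next step follows the Poincaré argument for Gaussian channels; compare Chen et al. (2022) and Klartag and Ordentlich (2024).

Put $F(\eta)=\mathbb E(g\mid\eta)$. The laws of $z\mid\eta$ form an exponential family with natural parameter $\eta/h$. Hence $\nabla F=\operatorname{Cov}(g,z\mid\eta)/h$, and
$$|\nabla F(\eta)|^2\le h^{-2}\,\|\operatorname{Cov}(z\mid\eta)\|\,\operatorname{Var}(g\mid\eta). \tag{8}$$
By (6) with $x=\eta_i$, we have $\mathbb E(|z_i-\eta_i|^2\mid\eta)\le Ch$. The covariance matrix in (8) is block diagonal, so its norm is at most $Ch$. Consequently,
$$\operatorname{Var}g=\operatorname{Var}F+\mathbb E\operatorname{Var}(g\mid\theta)\le(1+C\,C_P/h)\,\mathbb E\operatorname{Var}(g\mid\theta),$$
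which proves the first claim.

Now apply this to $\pi(\cdot\mid\mathcal A)$, for which the law of $z\mid\theta$ is unchanged. For $0\le f\le\Lambda$,
$$\begin{aligned}\operatorname{Var}f&\le\pi(\mathcal A)\operatorname{Var}(f\mid\mathcal A)+\Lambda^2\pi(\mathcal A^c)\\&\le t_{\mathcal A}\,\mathbb E\big[\{f-\mathbb E(f\mid z)\}^2\mathbb 1_{\mathcal A}\big]+\Lambda^2\pi(\mathcal A^c).\end{aligned}$$
The expectation is at most $\langle f,(I-P)f\rangle\le\operatorname{Var}f-\operatorname{Var}Pf$.

Let $V_t$ be the variance under $\pi$ of the density after $t$ sweeps. Then $V_0\le\Lambda$ and
$$V_{t+1}\le(1-1/t_{\mathcal A})V_t+\Lambda^2\pi(\mathcal A^c)/t_{\mathcal A}.$$
The second claim follows because the total variation distance is at most $\sqrt{V_t}/2$. ∎

### A.3 Proof of Theorem 3

*Step 1: log-concavity.* Fix $x\in\mathcal D$. On the polydisc of radius $\rho/2$ around $x$, the first and second derivatives of $\ell_i$ are bounded by $C/\rho$ and $C/\rho^2$. Since $\mathbb EX=0$ and $\mathbb E|X|^2=K$, Taylor's formula gives
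$$\big|\mathbb E\exp\{\ell_i(\zeta+\mathrm i\sqrt hX)-\ell_i(\zeta)\}-1\big|\le Ch/\rho^2\le1/2\qquad\text{for }|\zeta-x|_\infty\le\rho/4.$$
The logarithm of this expectation is holomorphic, is bounded by $Ch/\rho^2$, and equals $\log\nu_i-\ell_i$ on $\mathcal D$. By Cauchy's estimate and (4), its Hessian at $x$ has norm at most $Ch/\rho^4\le m/2$.

Hence $\nu_i$ is $m/2$-strongly log-concave. The law of $z\mid\eta$ is then $\alpha$-strongly log-concave with $\alpha=1/h+m/2$. By (F4), the working posterior of $\eta$ is $m/3$-strongly log-concave.

*Step 2: distance between the two posteriors.* Let $\Gamma(x)=\tilde\pi(\max_i|\eta_i|_\infty\le x)$. Since $\Phi'\ge c\,\Phi(1-\Phi)$, fact (F3) implies
$$\Gamma(R+1)-\Gamma(R)\ge c\sqrt m\;\Gamma(R)\{1-\Gamma(R+1)\}.$$
On $\{\max_i|\eta_i|_\infty\le R+1\}$, Theorem 1 gives $|w-1|\le\varepsilon$. With (a.3), this yields $\Gamma(R)>0$ and
$$\Gamma(R+1)-\Gamma(R)\le C\varepsilon\,\Gamma(R).$$
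Therefore $1-\Gamma(R+1)\le C\varepsilon/\sqrt m$.

Both posteriors thus put all but $C\varepsilon/\sqrt m$ of their mass on a set where the likelihoods agree up to a factor $1\pm\varepsilon$. Writing $Z$ and $\tilde Z$ for their normalising constants, we obtain
$$\|\tilde\pi-\pi\|_{\mathrm{TV}}\le C\varepsilon/\sqrt m,\qquad|\tilde Z/Z-1|\le C\varepsilon/\sqrt m. \tag{9}$$

*Step 3: contraction.* Given $z$, the predictor is Gaussian with mean $Hz$, where $H=B(hQ+B'B)^{-1}B'$ and $0\preceq H\preceq I$. Its covariance does not depend on $z$. Using common noise, the step $z\mapsto\eta$ therefore does not increase distances.

For the step $\eta\mapsto z$, (F1) gives $\operatorname{Cov}(z\mid\eta)\preceq I/\alpha$ for all $\eta$. The exponential family structure then gives
$$\mathrm{KL}\{q(\cdot\mid\eta')\,\|\,q(\cdot\mid\eta)\}\le\frac{|\eta-\eta'|^2}{2h^2\alpha}. \tag{10}$$
By (F2), the $W_2$ distance between these laws is at most $|\eta-\eta'|/(1+hm/2)$.

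Each sweep therefore contracts $W_2$ by the factor $(1+hm/2)^{-1}$. After the first update, $z$ lies in a set of diameter $2(R+2)\sqrt{nK}$. After the stated number of sweeps less one, the predictor can be coupled with a stationary copy at mean distance at most $\varepsilon\sqrt h$. By (10) and Pinsker's inequality, one more sweep gives total variation distance at most $\varepsilon$ from $\tilde\pi$. Now apply (9). ∎

### A.4 Proof of Corollary 4

Absorb the intercept into the field. Then $Q=\Delta'\Delta/\tau^2$, where $\Delta$ is the incidence matrix of the graph, and $B'B$ is diagonal. Hence $\Omega=Q+B'B/h$ is symmetric, positive definite and diagonally dominant.

For independent standard normal vectors $\xi_1$ and $\xi_2$, the vector
$$\beta^*=\Omega^{-1}\big(B'z/h+\Delta'\xi_1/\tau+B'\xi_2/\sqrt h\big)$$
has the required Gaussian law (Papandreou and Yuille, 2010). The solver of Spielman and Teng (2014) returns $\beta$ with $\|\beta-\beta^*\|_\Omega\le\varepsilon'\|\beta^*\|_\Omega$ in expected time $(D+E)\operatorname{polylog}(D)\log(1/\varepsilon')$.

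We have $|B(\beta-\beta^*)|\le\sqrt h\,\varepsilon'\|\beta^*\|_\Omega$ and $\mathbb E(\|\beta^*\|_\Omega^2\mid z)\le D+|z|^2/h$. Take $\varepsilon'$ to be a sufficiently high fixed power of $\varepsilon/(nD)$. By (10), the latent variables of the exact and inexact chains can then be coupled to agree in all sweeps with probability at least $1-\varepsilon$. By Markov's inequality, the final predictors are within distance $\varepsilon$ with probability at least $1-2\varepsilon$.

Each latent update costs $O(nN)$ on average, and Theorem 3 bounds the number of sweeps. ∎

### A.5 Proof of Theorem 5

Apply (9) conditionally on each $v\in T$. This gives the total variation bound. It also shows that the ratio of the two marginal likelihoods lies in $[1/2,2]$, so (5) holds under $\tilde\pi$ with constant $4C_T$. All moments below refer to the joint law (2). Fix a bounded function $g(z)$.

Given $v$, the predictor has Poincaré constant at most $3/m$, and $\operatorname{Cov}(z\mid\eta)\preceq hI$. By (8),
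$$\mathbb E\operatorname{Var}(g\mid v)\le\{1+3/(mh)\}\,\mathbb E\operatorname{Var}(g\mid\theta). \tag{11}$$

Next put $V=G(v)+hI$ and $u=V^{-1}z$. The density of $z\mid v$ is proportional to $\mathrm N(z;0,V)\prod_i\nu_i(z_i)$. Its score in direction $a\in\mathbb R^J$ is the centred version of $u'G_au/2$, where $G_a=\sum_ja_jG_j$.

We have $u=\mathbb E\{(z-\eta)/h\mid z,v\}$ and $\mathbb E\{(z_i-\eta_i)/h\mid\eta\}=\nabla\log\tilde L_i(\eta_i)$. Hence $\mathbb E(u\mid v)=\bar u$. Since the $\nu_i$ are log-concave, (F1) gives $\operatorname{Cov}(u\mid v)\preceq V^{-1}$ and
$$\begin{aligned}\operatorname{Var}(u'G_au/2\mid v)&\le\mathbb E(u'G_aV^{-1}G_au\mid v)\\&\le\bar u'G_aV^{-1}G_a\bar u+\operatorname{tr}(V^{-1}G_aV^{-1}G_a)\\&\le h^{-2}a'\mathcal I(v)a.\end{aligned}$$
The last step uses $V^{-1}\preceq M/h$.

For $F(v)=\mathbb E(g\mid v)$, the Cauchy–Schwarz inequality now gives $\nabla F'\mathcal I^{-1}\nabla F\le h^{-2}\operatorname{Var}(g\mid v)$. Therefore
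$$\operatorname{Var}g=\operatorname{Var}F+\mathbb E\operatorname{Var}(g\mid v)\le(1+4C_T/h^2)\,\mathbb E\operatorname{Var}(g\mid v).$$
Combining this with (11) and (7) proves the theorem. The argument uses only that (5) holds under $\tilde\pi$ with constant $4C_T$. ∎

### A.6 Proof of Proposition 6

The full conditional of $s=\log v_j$ has density proportional to
$$\exp\{-(\kappa-1)s/2-(\chi e^{-s}+\lambda e^s)/2\},$$
where $\chi=\beta_j'\mathbf K_j\beta_j$ and $\lambda=1/\{r(\delta_j)\psi_j^2\}$. By (F1), its variance is at most $2\,\mathbb E(v_j\mid\cdot)/\chi$.

Setting $\lambda=0$ and removing any upper truncation increases $v_j$ stochastically. The resulting law is inverse gamma with mean $\chi/(\kappa-3)$. Hence $\operatorname{Var}(s\mid\cdot)\le2/(\kappa-3)$.

Let $f=s-\mathbb Es$. Start the sweep at the update of $v_j$ and write its operator as $P=P_1P_2$. Here $P_1$ is the orthogonal projection given by that update, and $P_2$ collects the other steps. We have shown that $\|(I-P_1)f\|^2\le2/(\kappa-3)$.

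Since $P_2$ leaves $v_j$ unchanged, $\langle f,P_2g\rangle=\langle f,g\rangle$ for all $g$. For $g_l=P^lf$ it follows that
$$\langle f,g_l-g_{l+1}\rangle=\langle(I-P_1)f,(I-P_1)P_2g_l\rangle,$$
$$\|(I-P_1)P_2g_l\|^2\le\|g_l\|^2-\|g_{l+1}\|^2.$$
Summing over $l<t$ and applying the Cauchy–Schwarz inequality gives
$$\langle f,f-P^tf\rangle\le\{2t/(\kappa-3)\}^{1/2}\|f\|.$$
Divide by $\|f\|^2=\sigma_j^2$. ∎

### A.7 Proof of Theorem 7

*Part 1(i).* Replace each count in the Poisson log-likelihood by its regional mean. This leaves the posterior unchanged and makes $m$ and $\rho$ constant. Hence $h$ is of order $1/\log n$.

Put $\omega=1/v$ and $\kappa=\operatorname{rk}(\mathbf K_1)$. The second derivative in $\omega$ of the working log marginal likelihood is
$$-\frac{\kappa}{2\omega^2}+\operatorname{Var}(\beta'\mathbf K_1\beta/2\mid v).$$
Given $v$, the working posterior of $\beta$ is $mk/3$-strongly log-concave. Moreover, $k\,\mathbb E(|\beta|^2\mid v)=\mathbb E(|\eta|^2\mid v)\le n(R+2)^2+nh$. By (F1), the variance above is at most $CD/k$.

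For $k\ge C$, the second derivative is therefore at most $-cD$. The prior density is bounded above and below on $T$, and $v\mapsto1/v$ is bi-Lipschitz there. Thus $\operatorname{Var}F(v)\le(C/D)\,\mathbb EF'(v)^2$ under $\tilde\pi$.

Put $\bar\beta=\mathbb E(\beta\mid v)=v\mathbf K_1^-B'\bar u$. Then
$$v^2\mathcal I(v)\le D+\bar u'G(v)\bar u=D+\bar\beta'\mathbf K_1\bar\beta/v\le CD.$$
So (5) holds under $\tilde\pi$ with a bounded constant, and Appendix A.5 gives $t_{\mathrm{rel}}\le C\log^3n$.

*Part 1(ii).* Given $v$, the posterior $\mu$ of $\beta$ is a product of densities proportional to $e^{-U_d}$, where
$$U_d(x)=ke^x-k\bar y_dx+x^2/(2v).$$
The minimiser of $U_d$ lies in $[-\log2,\log2]$, and $U_d''\ge k/e$ on $[-1,1]$. By convexity, $\mu(|\beta_d|>1)\le Ce^{-ck}$. This verifies (a.3) for $k\ge C\log n$.

Since $U_d''\ge1/v_+$, we also have $\mathbb E\beta_d^2\le C$. Integration by parts gives $\mathbb EU_d'(\beta_d)=0$, and hence
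$$\operatorname{Var}U_d'(\beta_d)=\mathbb EU_d''(\beta_d)=k\bar y_d+(1-\mathbb E\beta_d)/v\le Ck.$$

The IWLS proposal is $\beta_d^*=\beta_d+\Delta_d$, where
$$\Delta_d=-U_d'(\beta_d)/U_d''(\beta_d)+U_d''(\beta_d)^{-1/2}\xi_d$$
with independent standard normal $\xi_d$. Direct substitution gives
$$U_d'(\beta_d^*)=U_d''(\beta_d)^{1/2}\xi_d+ke^{\beta_d}(e^{\Delta_d}-1-\Delta_d).$$
The first term is centred, with variance at most $Ck$. The second is non-negative. It is at least $c$ with probability at least $c$, because $\Delta_d$ is conditionally normal with variance at least $c/k$ when $|\beta_d|\le1$.

Take a group of $b=\lceil C'k\rceil$ regions, with $C'$ large. By independence and Chebyshev's inequality, there is a threshold $c'b$ such that $\sum_dU_d'(\beta_d^*)$ exceeds it with probability at least $3/4$, while $\sum_dU_d'(\beta_d)$ does so with probability at most $1/4$. On this group, the laws of $\beta$ and $\beta^*$ therefore have Hellinger affinity at most $\sqrt3/2$.

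Both $\mu$ and the law $\mu^*$ of $\beta^*$ are products. With $p^*$ denoting the proposal density, the stationary acceptance probability is
$$\iint\min\{\mu(x)p^*(y\mid x),\,\mu(y)p^*(x\mid y)\}\,\mathrm dx\,\mathrm dy\le\int\min(\mu^*,\mu)\le(\sqrt3/2)^{\lfloor D/b\rfloor}.$$
This is at most $2e^{-cD^2/n}$, uniformly in $v\in T$.

*Part 2(i).* Given $v$, a response equals one with probability
$$p(v)=\mathbb E\{1+\cosh(\sqrt v\,\xi)\}^{-1},\qquad\xi\sim\mathrm N(0,1).$$
The other two values are equally likely. The function $p$ is continuously differentiable with $p'<0$ on $[0,v_+]$. Hence $x=1/2-p(v)$ is a bi-Lipschitz change of variable onto an interval $[0,x_+]$.

Let $D_1$ be the number of responses equal to one. Up to a factor bounded above and below, the posterior density of $x$ is proportional to
$$f(x)=x^{-1/2}e^{-U(x)},\qquad U(x)=-D_1\log(\tfrac12-x)-(D-D_1)\log(\tfrac12+x).$$
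Here $D\le U''\le CD$. Let $x_0$ minimise $U$ on $[0,x_+]$. For $x>x_0$,
$$\int_x^{x_+}f\le f(x)\int_0^\infty e^{-Du^2/2}\,\mathrm du\le Cf(x)/\sqrt D.$$
For $x<x_0$, splitting the integral at $u=x/2$ gives
$$\int_0^xf\le f(x)\int_0^x\Big(\frac x{x-u}\Big)^{1/2}e^{-Du^2/2}\,\mathrm du\le Cf(x)/\sqrt D.$$
For $F_0=F-F(x_0)$, Fubini's theorem now yields $\int F_0^2f\le CD^{-1/2}\int|F_0F'|f$. By the Cauchy–Schwarz inequality, the posterior of $v$ has Poincaré constant at most $C/D$.

Given $v$, the posterior of each $\beta_d$ is at most $C$ times its prior. Hence (a.3) holds with $R=C\sqrt{\log D}$. We may take $\rho$ constant and $m=ce^{-R}$, so that $1/m$ and $1/h$ are at most $\exp(C\sqrt{\log D})$. Finally,
$$\mathcal I(v)\le D+|\bar u|^2\le D\{1+(R+2)^2/h^2\}.$$
Thus $C_T\le\exp(C\sqrt{\log D})$, and Theorem 5 gives both claims.

*Part 2(ii).* If $|D_1-D/2|\le\sqrt D$, then $|U'(0)|\le4\sqrt D$. Together with the bounds on $U''$, this shows that the posterior density of $u=\sqrt D\,x$ is at least $cu^{-1/2}$ on $(0,1)$. Since $\log v-\log x$ is bounded, the posterior variance of $\log v$ is finite and at least $c$. Proposition 6 completes the proof. ∎

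## References

Agapiou, S., Bardsley, J. M., Papaspiliopoulos, O. and Stuart, A. M. (2014). Analysis of the Gibbs sampler for hierarchical inverse problems. *SIAM/ASA Journal on Uncertainty Quantification* 2.

Albert, J. H. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *Journal of the American Statistical Association* 88.

Altschuler, J. M. and Chewi, S. (2024). Faster high-accuracy log-concave sampling via algorithmic warm starts. *Journal of the ACM* 71.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. Preprint.

Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. Preprint.

Bach, P. and Klein, N. (2024). Bayesian effect selection in additive models with an application to time-to-event data. arXiv:2401.00840.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

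Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22.

Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *Conference on Learning Theory*.

Frühwirth-Schnatter, S. and Wagner, H. (2006). Auxiliary mixture sampling for parameter-driven models of time series of counts with applications to state space modelling. *Biometrika* 93.

Gamerman, D. (1997). Sampling from the posterior distribution in generalized linear mixed models. *Statistics and Computing* 7.

Gilmour, A. R., Thompson, R. and Cullis, B. R. (1995). Average information REML: an efficient algorithm for variance parameter estimation in linear mixed models. *Biometrics* 51.

Klartag, B. and Ordentlich, O. (2024). The strong data processing inequality under the heat flow. Preprint.

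Klein, N., Carlan, M., Kneib, T., Lang, S. and Wagner, H. (2019). Bayesian effect selection in structured additive distributional regression models. arXiv:1902.10446. Published in *Bayesian Analysis* 16 (2021).

Kruijer, W., Rousseau, J. and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics* 4.

Murray, I. and Adams, R. P. (2010). Slice sampling covariance hyperparameters of latent Gaussian models. *Advances in Neural Information Processing Systems* 23.

Papandreou, G. and Yuille, A. L. (2010). Gaussian sampling by local perturbations. *Advances in Neural Information Processing Systems* 23.

Polson, N. G., Scott, J. G. and Windle, J. (2013). Bayesian inference for logistic models using Pólya–Gamma latent variables. *Journal of the American Statistical Association* 108.

Scheipl, F., Fahrmeir, L. and Kneib, T. (2012). Spike-and-slab priors for function selection in structured additive regression models. *Journal of the American Statistical Association* 107.

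Spielman, D. A. and Teng, S.-H. (2014). Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications* 35.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods* 18.

Titsias, M. K. and Papaspiliopoulos, O. (2018). Auxiliary gradient-based sampling algorithms. *Journal of the Royal Statistical Society, Series B* 80.

Vono, M., Paulin, D. and Doucet, A. (2022). Efficient MCMC sampling with dimension-free convergence rate using ADMM-type splitting. *Journal of Machine Learning Research* 23.
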